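\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\oz}{\overline{\zeta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\epf}{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
\textbf{DIRECTIONAL PARETO EFFICIENCY: MULTIPLIER RULES FROM A SINGLE INWARD DIRECTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
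\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} Chelmu\c{s}, Durea and Florea proved a multiplier rule for directional Pareto minima of set-valued maps under three assumptions: the objective is Lipschitz-like, the constraint set and the cone of directions are allied, and the ordering cone is sequentially normally compact. We prove a more general theorem with a more precise conclusion. For a convex cone of directions, the qualification condition has to be tested at only one tangent direction, which need not be critical. If this direction is interior to the cone, then alliedness can be deleted and, for unconstrained problems, finite growth along the direction replaces the Lipschitz property. Under the original assumptions we obtain an additional equation for the multipliers and, for every convex cone of directions which is not a subspace, a rule with directional coderivative and normal cone. We also prove that our qualification condition is the weakest one of its kind in finite dimensions, and that the assumption on the ordering cone is necessary.}

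\bigskip

\noindent{\small\textbf{Keywords:} directional Pareto minimality $\cdot$ multiplier rules $\cdot$ qualification conditions $\cdot$ directional normal cones}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020):} 49J53 $\cdot$ 90C29 $\cdot$ 90C46}

\section{Introduction and notation}

Two questions about the work of Chelmu\c{s}, Durea and Florea \cite{CDF} are at the origin of this paper. That work introduces Pareto minimality with respect to a set $L$ of directions. Its principal result on dual spaces, \cite[Theorem 3.20]{CDF}, asserts that at a directional minimum $(\ox,\oy)$ of a set-valued map $F$ on a set $A$ one has
\begin{equation}\label{rule}
0\in D^{\ast}F(\ox,\oy)(y^{\ast})+N(A,\ox)+N(\cone L,0)\quad\text{for some }y^{\ast}\in K^{+}\setminus\{0\},
\end{equation}
provided that $F$ is Lipschitz-like, the sets $A$ and $\ox+\cone L$ are allied, and the ordering cone $K$ is sequentially normally compact. The first question is how much of these assumptions is needed. The second one, proposed in the conclusions of \cite{CDF}, is whether a normal cone adapted to $L$ leads to a more specific rule.

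Several ways to relax such assumptions are known. One can use qualification conditions with the mixed coderivative \cite{BM}, metric inequalities \cite{NT,Penot}, Guignard-type conditions \cite{Gf19}, or asymptotic regularity \cite{Meh,KM}. Exact penalization for directional minima is studied in \cite{CD,Ch}. Directional limiting constructions are developed in \cite{GM,Gf13,TC,BGO}, and directional multiplier rules hold under metric subregularity in a critical direction: see \cite{Gf13} and the recent paper \cite{MY}. These hypotheses control the problem either in all directions or in a critical one.

Here we show that one direction, unrelated to criticality, can be enough. Suppose, for instance, that $X$ is finite dimensional, $\cone L$ is convex and $F$ is Lipschitz-like. Alliedness then means that $N(A,\ox)\cap(-L^{-})=\{0\}$. We obtain (\ref{rule}) as soon as
\begin{equation}\label{one}
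N(A,\ox)\cap(-L^{-})\cap u^{\perp}=\{0\}
\end{equation}
for one vector $u\in\cone L$ of the Bouligand tangent cone to $A$ at $\ox$. If $u$ is interior to $\cone L$, then (\ref{one}) is automatic. In Example \ref{ex_comp} this happens although metric subregularity, its version in the critical direction, exact penalization, the Guignard condition and asymptotic regularity all fail.

Our method is to push the constraints inwards by an amount $t$ and to minimize the quotient of the loss in the objective by $t$. It has classical roots. Multipliers are obtained from the behavior of a value function by Clarke \cite[Chapter 6]{Cl} and Rockafellar \cite{Ro82}. For convex problems, the use of one interior or quasi-interior point goes back to Slater's condition and to Borwein and Lewis \cite{BL}. In our setting neither $F$ nor $A$ is convex.

The material is arranged in the following way. The second section contains the concepts and some first examples. The third section is the main one. Its first subsection proves the general result, Theorem \ref{main}, and deduces a stronger form of \cite[Theorem 3.20]{CDF}. Its second subsection gives the rules based on one tangent direction. The fourth section shows that the assumptions are sharp, and a few conclusions close the paper.

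\bigskip

In all that follows $X$ and $Y$ are Asplund spaces, and products carry the sum norm. We write $B(x,\varepsilon)$ and $D(x,\varepsilon)$ for the open and the closed ball, $D_X$ for the closed unit ball and $S_X$ for the unit sphere. For $M\subset X$ and $u\in X$ we put
\[
M^{-}:=\{x^{\ast}\in X^{\ast}\mid x^{\ast}\leq0\text{ on }M\},\quad M^{+}:=-M^{-},\quad u^{\perp}:=\{x^{\ast}\in X^{\ast}\mid x^{\ast}(u)=0\}.
\]
Convergence is in norm unless $w^{\ast}$ is mentioned.

Let $S$ be closed around $z\in S$. The Bouligand tangent cone and the Fr\'echet normal cone are denoted by $T_B(S,z)$ and $\hN(S,z)$. The limiting normal cone $N(S,z)$ consists of the $w^{\ast}$-limits of sequences $z_n^{\ast}\in\hN(S,z_n)$ with $z_n\to z$ in $S$. The set $S$ is sequentially normally compact (SNC) at $z$ if every such sequence which is $w^{\ast}$-null is norm null. For a closed convex cone $K$ and $z=0$, this means that $w^{\ast}$-null sequences in $K^{+}$ are norm null. Two sets $S_1,S_2$ are allied at $z$ if $z_{in}\to z$ in $S_i$, $z_{in}^{\ast}\in\hN(S_i,z_{in})$ and $z_{1n}^{\ast}+z_{2n}^{\ast}\to0$ imply $z_{in}^{\ast}\to0$ for $i=1,2$.

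For $F:X\rightrightarrows Y$, the relation $x^{\ast}\in D^{\ast}F(\ox,\oy)(y^{\ast})$ means that $(x^{\ast},-y^{\ast})\in N(\Gr F,(\ox,\oy))$. Consider the sequences $(x_n^{\ast},-y_n^{\ast})\in\hN(\Gr F,g_n)$ with $g_n\to(\ox,\oy)$ in $\Gr F$ and $\|y_n^{\ast}\|\to0$. The $w^{\ast}$-limits of the corresponding $(x_n^{\ast})$ form the mixed coderivative $D_M^{\ast}F(\ox,\oy)(0)$, and $F$ is partially SNC at $(\ox,\oy)$ if every such $(x_n^{\ast})$ which is $w^{\ast}$-null is norm null. The map $F$ is Lipschitz-like around $(\ox,\oy)$ with modulus $\ell$ if, for some neighborhood $V$ of $\oy$, one has $F(x)\cap V\subset F(x')+\ell\|x-x'\|D_Y$ for all $x,x'$ near $\ox$.

Bounded sequences in the dual of an Asplund space have $w^{\ast}$-convergent subsequences. We also use the following known results.

\begin{itemize}
\item[(T1)] (Ekeland's principle, \cite[Theorem 2.26]{Mor}.) Let $h$ be a lower semicontinuous real function on a complete metric space, $\varepsilon,\lambda>0$ and $h(z)\leq\inf h+\varepsilon$. Then some $z'$ with $d(z,z')\leq\lambda$ minimizes $h+\varepsilon\lambda^{-1}d(\cdot,z')$.

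\item[(T2)] (Clarke's penalization, \cite[Proposition 2.4.3]{Cl}.) A local minimum point of an $\ell$-Lipschitz function $h$ on a set $\Omega$ is an unconstrained local minimum point of $h+\ell d(\cdot,\Omega)$.

\item[(T3)] (Fuzzy sum rule, \cite[Theorem 2.33]{Mor}.) Let $\Phi$ be convex and continuous on an Asplund space $W$, and let $\omega_0$ be a local minimum point of $\Phi$ on a set $S$ closed around $\omega_0$. For every $\eta>0$ there are $\omega_1\in B(\omega_0,\eta)$ and $\omega_2\in S\cap B(\omega_0,\eta)$ with $0\in\partial\Phi(\omega_1)+\hN(S,\omega_2)+\eta D_{W^{\ast}}$.

\item[(T4)] (\cite[Theorem 1.43]{Mor}.) If $F$ is Lipschitz-like around $(\ox,\oy)$ with modulus $\ell$, then $\|x^{\ast}\|\leq\ell\|y^{\ast}\|$ for all $(x^{\ast},-y^{\ast})\in\hN(\Gr F,g)$ with $g$ near $(\ox,\oy)$. In particular, $F$ is partially SNC and $D_M^{\ast}F(\ox,\oy)(0)=\{0\}$.
\end{itemize}

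\section{The concepts under study}

We fix the following data. The cone $K\subset Y$ is closed and convex, with $K\setminus-K\neq\emptyset$. The sets $A\subset X$ and $L\subset S_X$ are nonempty and closed, and $C$ denotes the closed cone $\cone L$. Finally, $F:X\rightrightarrows Y$, $\ox\in A$, $\oy\in F(\ox)$, and $\Gr F$ is closed around $(\ox,\oy)$.

\begin{df}[\cite{CDF}]
The pair $(\ox,\oy)$ is a local directional Pareto minimum point for $F$ on $A$ with respect to $L$ if, for some neighborhood $U$ of $\ox$,
\begin{equation}\label{min}
\left(F(U\cap A\cap(\ox+C))-\oy\right)\cap-K\subset K.
\end{equation}
\end{df}

We then say, for short, that $(\ox,\oy)$ is a directional minimum. This property ignores what happens outside $\ox+C$, but the objects in (\ref{rule}) do not. For this reason we use smaller ones, of the type introduced in \cite{GM,Gf13}.

\begin{df}
A sequence $(x_n)$ tends to $\ox$ along $L$ if $x_n\to\ox$, $x_n\neq\ox$ and $d(x_n-\ox,C)/\|x_n-\ox\|\to0$. The cone $N_L(A,\ox)$ consists of the $w^{\ast}$-limits of sequences $a_n^{\ast}\in\hN(A,a_n)$, where $(a_n)\subset A$ tends to $\ox$ along $L$. Similarly, $x^{\ast}\in D_L^{\ast}F(\ox,\oy)(y^{\ast})$ if $(x^{\ast},-y^{\ast})$ is the $w^{\ast}$-limit of Fr\'echet normals to $\Gr F$ at points $(x_n,y_n)$ such that $y_n\to\oy$ and $(x_n)$ tends to $\ox$ along $L$.
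\end{df}

The corresponding rule, which implies (\ref{rule}), is
\begin{equation}\label{drule}
0\in D_L^{\ast}F(\ox,\oy)(y^{\ast})+N_L(A,\ox)+N(C,0)\quad\text{for some }y^{\ast}\in K^{+}\setminus\{0\}.
\end{equation}
In the scalar examples we take $K=[0,\infty)$.

\begin{examp}
Let $A=X=\R$, $L=\{1\}$, $f(x)=-|x|$ and $\ox=0$. Then $D^{\ast}f(0)(1)=\{-1,1\}$, $D_L^{\ast}f(0)(1)=\{-1\}$ and $N(C,0)=(-\infty,0]$. The point $0$ is not a directional minimum. It satisfies (\ref{rule}), but it does not satisfy (\ref{drule}).
\end{examp}

\begin{examp}\label{ex_sub}
Let $A=X=\R^2$, $L=\{(\pm1,0)\}$ and $f(x)=|x_1|-|x_2|$. The origin is a directional minimum, $D_L^{\ast}f(0)(1)\subset\{-1,1\}\times\R$ and $N(C,0)=\{0\}\times\R$. So (\ref{drule}) may fail at a minimum when $C$ is a linear subspace.
\end{examp}

Next we describe the directions in which a constraint can be tightened.

\begin{df}
A vector $p$ is inward for a set $S$ at $z\in S$ if, for some $\delta>0$,
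\[
(S\cap B(z,\delta))+tp\subset S\quad\text{for all }t\in[0,\delta].
\]
It is strictly inward if the same holds with $tD(p,\delta)$ in place of $tp$.
\end{df}

Inward vectors are the hypertangents of Rockafellar \cite{Ro80}, and the sets having a strictly inward vector are the epi-Lipschitzian ones. The zero vector is always inward. If $p$ is strictly inward, then the definition of Fr\'echet normals gives
\begin{equation}\label{strict}
z^{\ast}(p)\leq-\delta\|z^{\ast}\|\quad\text{for all }z'\in S\cap B(z,\delta),\ z^{\ast}\in\hN(S,z').
\end{equation}
By homogeneity, $w$ is inward for $C$ at $0$ iff $C+w\subset C$, and it is strictly inward iff $C+D(w,\delta)\subset C$ for some $\delta>0$. For convex $C$, these conditions read $w\in C$ and $w\in\inte C$, respectively.

Let $p$ be inward for $A$ at $\ox$ and let $w$ be inward for $C$ at $0$. We call $(p,w)$ an inward pair. For $\zeta=(x,y,t)\in X\times Y\times\R$ put
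\begin{align*}
\Omega&:=\{\zeta\mid y\in F(x),\ x-tp\in A,\ x-\ox-tw\in C\},\\
\rho(\zeta)&:=d((x,y),\Gr F)+d(x-tp,A)+d(x-\ox-tw,C),
\end{align*}
and let $\oz:=(\ox,\oy,0)\in\Omega$.

\begin{df}
The inward pair $(p,w)$ is subregular if there is $\mu>0$ such that
\begin{equation}\label{subreg}
d(\zeta,\Omega)\leq\mu\rho(\zeta)\quad\text{for all }\zeta\text{ near }\oz.
\end{equation}
Its marginal cost is
\[
\sigma(p,w):=\liminf_{\zeta\to\oz,\ \zeta\in\Omega,\ t>0}\frac{d(y-\oy,-K)}{t}\in[0,\infty],
\]
with the convention $\inf\emptyset=\infty$.
\end{df}

One has $\sigma(0,0)=0$, and subregularity of $(0,0)$ is the usual metric inequality for $\Gr F$, $A\times Y$ and $(\ox+C)\times Y$. For other pairs, one may also change $t$ in order to reach $\Omega$. As we shall see, this often makes (\ref{subreg}) automatic.

To estimate the marginal cost we use the growth of $F$ on $A$ in a direction $u\in X$:
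\[
\gamma(u):=\liminf_{\substack{t\downarrow0,\ u'\to u,\ y\to\oy\\ \ox+tu'\in A,\ y\in F(\ox+tu')}}\frac{d(y-\oy,-K)}{t}.
\]

\begin{rmk}\label{rk_gamma}
Clearly, $\gamma(0)=0$. If $F$ is Lipschitz-like around $(\ox,\oy)$ with modulus $\ell$, then $F(x)$ meets $D(\oy,\ell\|x-\ox\|)$ for $x$ near $\ox$. Hence $\gamma(u)\leq\ell\|u\|$ for all $u\in T_B(A,\ox)$. If $A=X$, $F=f+[0,\infty)$ and $\oy=f(\ox)$ for a scalar function $f$, then $\gamma(u)$ is the positive part of the lower Dini--Hadamard derivative of $f$ at $\ox$ in the direction $u$.
\end{rmk}

\section{Optimality conditions for directional minima}

The model for this section is elementary. Let $f:[0,1]\to\R$ be continuous, differentiable on $(0,1)$ and minimal at $0$. If $(f(t_n)-f(0))/t_n$ is bounded along one sequence $t_n\downarrow0$, then the Mean Value Theorem gives points near $0$ at which $f'$ is nonnegative and bounded. No Lipschitz property is needed, and only points interior to the interval are used.

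\subsection{Optimality conditions using inward pairs}

Fix an inward pair $(p,w)$. In the Asplund space $W:=(X\times Y\times\R)\times(X\times Y)\times X\times X$, with elements $\omega=(\zeta,g,a,c)$, consider
\begin{align*}
S&:=(X\times Y\times\R)\times\Gr F\times A\times C,\\
r(\omega)&:=\|(x,y)-g\|+\|x-tp-a\|+\|x-\ox-tw-c\|.
\end{align*}
The set $S$ is closed around $\overline{\omega}:=(\oz,(\ox,\oy),\ox,0)$, and $\rho(\zeta)$ is the infimum of $r$ over the points of $S$ with first component $\zeta$. The next computation will be used twice.

\begin{lm}\label{dual}
Let $\theta:Y\to\R$ be convex and continuous, $s\in\R$ and $\kappa,\delta,\eta>0$. Suppose that $S$ is closed around $\omega_0=((x_0,y_0,t_0),g_0,a_0,c_0)\in S$, and that $\omega_0$ is a local minimum point on $S$ of
\[
\Phi(\omega):=\theta(y)-st+\kappa r(\omega)+\delta\|\omega-\omega_0\|.
\]
Then there exist $(g,a,c)\in\Gr F\times A\times C$ at distance less than $\eta$ from $(g_0,a_0,c_0)$, a point $y'\in B(y_0,\eta)$, and
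\[
v^{\ast}\in\partial\theta(y'),\quad(x^{\ast},-y^{\ast})\in\hN(\Gr F,g),\quad a^{\ast}\in\hN(A,a),\quad c^{\ast}\in\hN(C,c)
\]
such that
\begin{gather*}
\|x^{\ast}+a^{\ast}+c^{\ast}\|\leq8\delta,\qquad\|y^{\ast}-v^{\ast}\|\leq4\delta,\\
|a^{\ast}(p)+c^{\ast}(w)+s|\leq2\delta(1+\|p\|+\|w\|).
\end{gather*}
Moreover, $\max\{\|x^{\ast}\|,\|y^{\ast}\|,\|a^{\ast}\|,\|c^{\ast}\|\}$ is at most $\kappa+2\delta$, and it is at least $\kappa-2\delta$ if $r(\omega_0)>0$.
\end{lm}

\pf We may decrease $\eta$ so that $\eta\leq\delta$ and, if $r(\omega_0)>0$, so that $r>0$ on $B(\omega_0,\eta)$. Take $\omega_1,\omega_2$ from (T3). Let $y'$ be the $y$-component of $\omega_1$ and let $g,a,c$ be the last three components of $\omega_2$. The elements of $\hN(S,\omega_2)$ have the form $(0,(x^{\ast},-y^{\ast}),a^{\ast},c^{\ast})$, with normals as in the statement.

The function $r$ is the composition of the norm of $X\times Y\times X\times X$ with a continuous affine map. By convex subdifferential calculus, there are $v^{\ast}\in\partial\theta(y')$ and $(\xi_1,\xi_2,\xi_3,\xi_4)\in X^{\ast}\times Y^{\ast}\times X^{\ast}\times X^{\ast}$ with the following properties. First, $\max_i\|\xi_i\|\leq\kappa$, with equality if $r(\omega_1)>0$. Second, for the normal given by (T3), each of
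\begin{gather*}
\xi_1+\xi_3+\xi_4,\qquad v^{\ast}+\xi_2,\qquad-s-\xi_3(p)-\xi_4(w),\\
x^{\ast}-\xi_1,\qquad-y^{\ast}-\xi_2,\qquad a^{\ast}-\xi_3,\qquad c^{\ast}-\xi_4
\end{gather*}
has norm at most $2\delta$. The first line corresponds to the variables $x,y,t$, and the second one to $g,a,c$. All the estimates follow by the triangle inequality.\epf

We can now prove the main result. Observe that $F$ is not assumed to be Lipschitz-like, and that no set other than $K$ is assumed to be convex.

\begin{thm}\label{main}
Let $(\ox,\oy)$ be a directional minimum and let $K$ be (SNC) at $0$. Suppose that $(p,w)$ is a subregular inward pair with $\sigma(p,w)<\infty$. Then there exist $y^{\ast}\in K^{+}$ with $0<\|y^{\ast}\|\leq1$, and
\[
x^{\ast}\in D^{\ast}F(\ox,\oy)(y^{\ast}),\quad a^{\ast}\in N(A,\ox),\quad c^{\ast}\in N(C,0),
\]
such that
\begin{equation}\label{concl}
x^{\ast}+a^{\ast}+c^{\ast}=0\quad\text{and}\quad a^{\ast}(p)+c^{\ast}(w)=-\sigma(p,w).
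\end{equation}
These elements can be chosen with the following additional properties. If $Y$ is finite dimensional, then $\|y^{\ast}\|=1$. If $p=0$ and $-w\notin C$, then $x^{\ast}\in D_L^{\ast}F(\ox,\oy)(y^{\ast})$ and $a^{\ast}\in N_L(A,\ox)$, so that (\ref{drule}) holds.
\end{thm}

\pf Put $\sigma:=\sigma(p,w)$ and $\varphi(y):=d(y-\oy,-K)$. Choose $\zeta_n=(x_n,y_n,t_n)\in\Omega$ with $\zeta_n\to\oz$, $t_n>0$ and $\varphi(y_n)/t_n\to\sigma$. All the assertions below are meant for $n$ large enough.

The sets $\Omega_n:=\Omega\cap D(\zeta_n,t_n/2)$ are closed, they shrink to $\oz$, and their points satisfy $t_n/2\leq t\leq3t_n/2$. By the definition of $\sigma$, there are positive numbers $\varepsilon_n\to0$ such that
\begin{equation}\label{ratio}
\varphi(y_n)\leq(\sigma+\varepsilon_n)t_n,\qquad\varphi(y)\geq(\sigma-\varepsilon_n)t\quad\text{for all }(x,y,t)\in\Omega_n.
\end{equation}
Take $e\in K\setminus-K$ with $\|e\|=1$, and set $\varphi_n(y):=\varphi(y+\varepsilon_nt_ne)$. We claim that
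\begin{equation}\label{pos}
\varphi_n(y)>0\quad\text{for all }(x,y,t)\in\Omega_n.
\end{equation}
Indeed, since $(p,w)$ is inward and $t>0$ is small, such a point satisfies $x\in U\cap A\cap(\ox+C)$. Suppose that $\varphi_n(y)=0$, that is, $y-\oy+\varepsilon_nt_ne\in-K$. Then $y-\oy\in-K$, whence $y-\oy\in K$ by (\ref{min}). It follows that $\varepsilon_nt_ne\in-K$, contrary to the choice of $e$.

Define $\psi_n(x,y,t):=\varphi_n(y)-\sigma t$. Since $|\varphi_n-\varphi|\leq\varepsilon_nt_n$, relation (\ref{ratio}) gives
\[
\psi_n(\zeta_n)\leq2\varepsilon_nt_n,\qquad\inf_{\Omega_n}\psi_n\geq-3\varepsilon_nt_n.
\]
Put $\delta_n:=5\sqrt{\varepsilon_n}\leq1$. By (T1), there is $\zeta_n'=(x_n',y_n',t_n')\in\Omega_n$ with
\[
\|\zeta_n'-\zeta_n\|\leq\sqrt{\varepsilon_n}\,t_n<t_n/2
\]
which minimizes $\psi_n+\delta_n\|\cdot-\zeta_n'\|$ on $\Omega_n$, and hence locally on $\Omega$. This function is Lipschitz with constant $\sigma+2$. By (T2) and (\ref{subreg}), $\zeta_n'$ is an unconstrained local minimum point of
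\[
\psi_n+\delta_n\|\cdot-\zeta_n'\|+\kappa\rho,\qquad\kappa:=(\sigma+2)\mu.
\]
Notice that $\kappa$ does not depend on $n$.

The point $\omega_n:=(\zeta_n',(x_n',y_n'),x_n'-t_n'p,x_n'-\ox-t_n'w)$ belongs to $S$ and $r(\omega_n)=0$, while $r(\omega)\geq\rho(\zeta)$ on $S$. So Lemma \ref{dual} applies at $\omega_n$ with $\theta=\varphi_n$, $s=\sigma$ and $\delta=\delta_n$. In view of (\ref{pos}), we can choose $\eta=\eta_n\leq\sqrt{\varepsilon_n}\,t_n$ such that $\varphi_n>0$ on $B(y_n',\eta_n)$. We obtain points
\begin{equation}\label{base}
g_n\to(\ox,\oy)\text{ in }\Gr F,\qquad a_n\to\ox\text{ in }A,\qquad c_n\to0\text{ in }C,
\end{equation}
bounded sequences
\begin{equation}\label{normals}
(x_n^{\ast},-y_n^{\ast})\in\hN(\Gr F,g_n),\quad a_n^{\ast}\in\hN(A,a_n),\quad c_n^{\ast}\in\hN(C,c_n),
\end{equation}
and subgradients $v_n^{\ast}$ of $\varphi_n$ at points where $\varphi_n>0$, such that
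\[
x_n^{\ast}+a_n^{\ast}+c_n^{\ast}\to0,\qquad y_n^{\ast}-v_n^{\ast}\to0,\qquad a_n^{\ast}(p)+c_n^{\ast}(w)\to-\sigma.
\]

A subgradient of the distance to a closed convex set at an exterior point has norm one, so $\|v_n^{\ast}\|=1$. Also, $\varphi_n(y-k)\leq\varphi_n(y)$ for all $y\in Y$ and $k\in K$, so $v_n^{\ast}\in K^{+}$. Along a subsequence, $(x_n^{\ast},y_n^{\ast},a_n^{\ast},c_n^{\ast})$ has a $w^{\ast}$-limit $(x^{\ast},y^{\ast},a^{\ast},c^{\ast})$. This limit satisfies the three inclusions of the statement and (\ref{concl}). Since $y^{\ast}$ is also the $w^{\ast}$-limit of $(v_n^{\ast})$, we have $y^{\ast}\in K^{+}$ and $\|y^{\ast}\|\leq1$, with equality in finite dimensions. The (SNC) property of $K$ gives $y^{\ast}\neq0$.

Finally, let $p=0$ and $-w\notin C$. From $x_n-\ox\in t_nw+C\subset C$ we get
\[
\|x_n-\ox\|\geq t_n\,d(-w,C)>0.
\]
Both $a_n$ and the $X$-component of $g_n$ lie within $2\sqrt{\varepsilon_n}\,t_n$ of $x_n$. Therefore they tend to $\ox$ along $L$, which proves the last assertion.\epf

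\begin{rmk}
Minimality was used only in (\ref{pos}). If $\inte K\neq\emptyset$, the choice $e\in\inte K$ gives the same conclusions for the weak directional minima of \cite{CDF}.
\end{rmk}

The next criterion adapts the known passage from alliedness to the metric inequality (see \cite{NT,Penot}). The variable $t$ produces the third relation in (\ref{sing}), and all the applications in the next subsection rely on it.

\begin{pr}\label{crit}
Let $(p,w)$ be an inward pair. Suppose that, for all sequences (\ref{base}) and all bounded sequences (\ref{normals}), the relations
\begin{equation}\label{sing}
y_n^{\ast}\to0,\qquad x_n^{\ast}+a_n^{\ast}+c_n^{\ast}\to0,\qquad a_n^{\ast}(p)+c_n^{\ast}(w)\to0
\end{equation}
imply $x_n^{\ast},a_n^{\ast},c_n^{\ast}\to0$. Then $(p,w)$ is subregular.
\end{pr}

\pf Otherwise, there are $\zeta_n\to\oz$ with $d_n:=d(\zeta_n,\Omega)>n\rho(\zeta_n)$. Choose $\omega_n\in S$ with first component $\zeta_n$ and $r(\omega_n)<d_n/n$. Since $d_n\to0$, we have $\omega_n\to\overline{\omega}$.

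Apply (T1) to $r$ on the intersection of $S$ with a small closed ball around $\overline{\omega}$. For large $n$ we find $\omega_n'\in S$ with $\|\omega_n'-\omega_n\|\leq d_n/2$ which locally minimizes $r+2n^{-1}\|\cdot-\omega_n'\|$ on $S$. The first component of $\omega_n'$ is not in $\Omega$, so $r(\omega_n')>0$. Now use Lemma \ref{dual} with $\theta=0$, $s=0$, $\kappa=1$ and $\delta=\eta=2/n$. It gives sequences satisfying (\ref{base}), (\ref{normals}), (\ref{sing}) and
\[
\max\{\|x_n^{\ast}\|,\|y_n^{\ast}\|,\|a_n^{\ast}\|,\|c_n^{\ast}\|\}\to1,
\]
which contradicts the hypothesis.\epf

Let us first keep exactly the assumptions of \cite[Theorem 3.20]{CDF}. That theorem is the case $w=0$ of the following one.

\begin{thm}\label{old}
Let $(\ox,\oy)$ be a directional minimum. Suppose that $F$ is Lipschitz-like around $(\ox,\oy)$, $K$ is (SNC) at $0$, and $A$ and $\ox+C$ are allied at $\ox$. Then, for every $w$ with $C+w\subset C$, the pair $(0,w)$ satisfies the assumptions of Theorem \ref{main}. Consequently:

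(i) for every such $w$, rule (\ref{rule}) holds with an element $c^{\ast}\in N(C,0)$ for which $c^{\ast}(w)=-\sigma(0,w)$;

(ii) rule (\ref{drule}) holds if $-w\notin C$ for one such $w$. In particular, it holds whenever $C$ is convex and is not a linear subspace.
\end{thm}

\pf For sequences as in Proposition \ref{crit}, (T4) gives $x_n^{\ast}\to0$, and then alliedness gives $a_n^{\ast},c_n^{\ast}\to0$. So $(0,w)$ is subregular.

We claim that there is $m>0$ such that
\begin{equation}\label{meet}
A\cap(\ox+tw+C)\cap D(\ox,mt)\neq\emptyset
\end{equation}
for arbitrarily small $t>0$. If not, then $w\neq0$, and for every $n$ there is $t_n\in(0,n^{-2})$ such that (\ref{meet}) fails with $m=n$ and $t=t_n$. The function $h_n(a,c):=\|a-\ox-t_nw-c\|$ has the value $t_n\|w\|$ at $(\ox,0)$. By (T1), some $(a_n,c_n)\in A\times C$ within $nt_n$ of $(\ox,0)$ minimizes
\[
h_n+n^{-1}\|w\|\,\|\cdot-(a_n,c_n)\|
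\]
on $A\times C$. By the choice of $t_n$, we have $h_n(a_n,c_n)>0$. Hence (T3) yields $\xi_n\in S_{X^{\ast}}$ and Fr\'echet normals $a_n^{\ast}$ to $A$ and $c_n^{\ast}$ to $C$, at points tending to $\ox$ and $0$, such that $a_n^{\ast}+\xi_n\to0$ and $c_n^{\ast}-\xi_n\to0$. This contradicts alliedness and proves the claim.

Let $\ell$ be the modulus of $F$. For small $t$ and $x$ in the set (\ref{meet}), there is $y\in F(x)$ with $\|y-\oy\|\leq\ell mt$. Then $(x,y,t)\in\Omega$, and so $\sigma(0,w)\leq\ell m$. Assertions (i) and (ii) follow from Theorem \ref{main}. In the convex case, take $w\in C\setminus-C$.\epf

By Example \ref{ex_sub}, subspaces have to be excluded in (ii).

\subsection{Optimality conditions using one tangent direction}

We now weaken the assumptions. The marginal cost can be bounded by means of a single direction.

\begin{lm}\label{cost}
If $(0,w)$ is a subregular inward pair and $u\in w+C$, then $\sigma(0,w)\leq\gamma(u)$.
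\end{lm}

\pf Assume that $\gamma(u)<\infty$, and let $t_n\downarrow0$, $u_n\to u$, $y_n\to\oy$ realize this lower limit. The points $\zeta_n:=(\ox+t_nu_n,y_n,t_n)$ tend to $\oz$ and satisfy $\rho(\zeta_n)\leq t_n\|u_n-u\|$. By (\ref{subreg}), there are $(x_n',y_n',t_n')\in\Omega$ at distance $o(t_n)$ from $\zeta_n$. Then $t_n'/t_n\to1$ and $d(y_n'-\oy,-K)/t_n'\to\gamma(u)$.\epf

When $C$ is convex, $N(C,0)=L^{-}$, and this cone contains all the Fr\'echet normals to $C$.

\begin{thm}\label{conv}
Let $(\ox,\oy)$ be a directional minimum, let $K$ be (SNC) at $0$ and let $C$ be convex. Suppose that $u\in C$ and that:

(i) $\gamma(u)<\infty$;

(ii) at least two of the following properties hold: $F$ is partially SNC at $(\ox,\oy)$, $A$ is (SNC) at $\ox$, $C$ is (SNC) at $0$;

(iii) if $x^{\ast}\in D_M^{\ast}F(\ox,\oy)(0)$, $a^{\ast}\in N(A,\ox)$, $c^{\ast}\in L^{-}\cap u^{\perp}$ and $x^{\ast}+a^{\ast}+c^{\ast}=0$, then $x^{\ast}=a^{\ast}=c^{\ast}=0$.

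Then the conclusions of Theorem \ref{main} hold for the pair $(0,u)$, and $\sigma(0,u)\leq\gamma(u)$. In particular, (\ref{rule}) holds, and so does (\ref{drule}) if $-u\notin C$.
\end{thm}

\pf Consider sequences as in Proposition \ref{crit} for the inward pair $(0,u)$. Every subsequence has a further one along which $(x_n^{\ast},a_n^{\ast},c_n^{\ast})$ has a $w^{\ast}$-limit $(x^{\ast},a^{\ast},c^{\ast})$. By (\ref{sing}), this limit satisfies all the premises of (iii), including $c^{\ast}(u)=0$. So it is zero. By (ii), two of the three components tend to $0$ in norm along this subsequence. So does the third one, because their sum does.

It follows that $x_n^{\ast},a_n^{\ast},c_n^{\ast}\to0$, and $(0,u)$ is subregular. It remains to apply Lemma \ref{cost} and Theorem \ref{main}.\epf

For $u=0$, assumptions (ii) and (iii) are the standard ones (compare \cite{BM}). The gain is that $L^{-}$ is replaced by its face $L^{-}\cap u^{\perp}$. The points $u\in C$ for which this face is $\{0\}$ form the quasi-interior of $C$. For the positive cone of $L^q(0,1)$, $1<q<\infty$, whose interior is empty, these are the functions which are positive almost everywhere.

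\begin{cor}\label{cor}
Let $(\ox,\oy)$ be a directional minimum, let $K$ be (SNC) at $0$, let $C$ be convex and let $F$ be Lipschitz-like around $(\ox,\oy)$. Suppose that $A$ is (SNC) at $\ox$ or $C$ is (SNC) at $0$. If (\ref{one}) holds for one $u\in T_B(A,\ox)\cap C$, then (\ref{rule}) holds, and so does (\ref{drule}) if $-u\notin C$. In particular, (\ref{rule}) holds if $T_B(A,\ox)$ meets the quasi-interior of $C$.
\end{cor}

\pf Combine Theorem \ref{conv}, (T4) and Remark \ref{rk_gamma}.\epf

If $N(A,\ox)=\hN(A,\ox)$, then every element of $N(A,\ox)\cap(-L^{-})$ vanishes on $T_B(A,\ox)\cap C$, and (\ref{one}) is the classical condition. So (\ref{one}) gives something new for nonregular sets, such as unions.

The next theorem has no assumption on the normals to $A$ or to $\Gr F$. It covers all convex cones $C$ with nonempty interior, and also nonconvex cones such as $\{x\in\R^2\mid x_2\geq-|x_1|\}$.

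\begin{thm}\label{solid}
Let $(\ox,\oy)$ be a directional minimum and let $K$ be (SNC) at $0$. Suppose that $C$ has a strictly inward vector at $0$. Then (\ref{rule}) holds in each of the following situations:

(i) $F$ is Lipschitz-like around $(\ox,\oy)$ and $T_B(A,\ox)\cap\inte C\neq\emptyset$;

(ii) $\ox\in\inte A$ and $\gamma(u)<\infty$ for one $u\in\inte C$;

(iii) $A$ has a strictly inward vector at $\ox$, and there are $(x_n,y_n)\to(\ox,\oy)$ in $\Gr F$ and $r_n\downarrow0$ such that
\[
D(x_n,r_n)\subset A\cap(\ox+C)\quad\text{and}\quad\sup_n\frac{d(y_n-\oy,-K)}{r_n}<\infty.
\]
In situations (i) and (ii), rule (\ref{drule}) holds as well, provided that $L\neq S_X$.
\end{thm}

\pf Let $w$ be strictly inward for $C$ at $0$. In both (i) and (ii) there is $u\in\inte C$ with $\gamma(u)<\infty$. After multiplying $w$ by a small positive number, we have $u\in w+C$. Consider sequences as in Proposition \ref{crit} for the pair $(0,w)$. By (\ref{strict}), $c_n^{\ast}(w)\to0$ implies $c_n^{\ast}\to0$. In (i), $x_n^{\ast}\to0$ by (T4). In (ii), $a_n^{\ast}=0$ for large $n$. In both cases all three sequences tend to $0$, so $(0,w)$ is subregular. Lemma \ref{cost} and Theorem \ref{main} give (\ref{rule}).

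If $-w\in C$, then $C+D(w,\delta)\subset C$ shows that $0\in\inte C$, that is, $L=S_X$. So for $L\neq S_X$ we also get (\ref{drule}).

In (iii), let $p$ be strictly inward for $A$ at $\ox$. By (\ref{strict}), there is $\delta>0$ such that the sequences in Proposition \ref{crit} satisfy
\[
a_n^{\ast}(p)+c_n^{\ast}(w)\leq-\delta(\|a_n^{\ast}\|+\|c_n^{\ast}\|)
\]
for large $n$. Hence $a_n^{\ast},c_n^{\ast}\to0$, then $x_n^{\ast}\to0$, and $(p,w)$ is subregular. For $t_n:=r_n/(1+\|p\|+\|w\|)$ we have $(x_n,y_n,t_n)\in\Omega$. Thus $\sigma(p,w)<\infty$, and Theorem \ref{main} applies.\epf

We end this section by comparing these assumptions with the known ones.

\begin{examp}\label{ex_comp}
Let $X=\R^2$, $\ox=0$, $f(x)=x_1+x_2$ and
\[
C=\{x\mid x_2\geq0\},\qquad A=\{x\mid x_1\geq0\}\cup\{x\mid x_2\leq-x_1^2\}.
\]
Then $A\cap C=\R_+^2$, so $0$ is a directional minimum. Since $(1,1)\in T_B(A,0)\cap\inte C$, Theorem \ref{solid} (i) applies, both to $f$ and to any other Lipschitz-like objective having a directional minimum at $0$. Here
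\[
N(A,0)=\R_+(-1,0)\cup\R_+(0,1),\qquad L^{-}=\R_+(0,-1).
\]
For $w=(0,1)$ one has $\sigma(0,w)=1$, and (\ref{concl}) holds with $y^{\ast}=1$, $a^{\ast}=(-1,0)$ and $c^{\ast}=(0,-1)$.

On the other hand, put $z_s:=(-s,-s^2)\in A$ for $0<s<1/2$.
\begin{itemize}
\item The sets $A$ and $C$ are not allied at $0$, because $(0,1)\in N(A,0)\cap(-L^{-})$.

\item One has $d(z_s,A\cap C)\geq s$ and $d(z_s,A)+d(z_s,C)=s^2$. So the map $x\rightrightarrows(x-A)\times(x-C)$ is not metrically subregular, not even in the direction $(-1,0)$. This is the only critical unit direction, because $T_B(A,0)\cap C=\R_+^2\cup(\R\times\{0\})$. The subregularity hypothesis of \cite{Gf13,MY} therefore fails.

\item Since $f(z_s)=-s-s^2$, the origin is not a local minimum point of $f+k(d(\cdot,A)+d(\cdot,C))$ for any $k>0$.

\item The Guignard condition fails, since $(T_B(A,0)\cap C)^{-}=\R_+(0,-1)$, while $T_B(A\cap C,0)^{-}=-\R_+^2$.

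\item The asymptotic regularity of \cite{Meh} fails for the above map. Indeed,
\[
(-1,1)=\tfrac{1}{2s}(-2s,1)+\left(0,1-\tfrac{1}{2s}\right)\in\hN(A,z_s)+L^{-}
\]
for every $s$, but $(-1,1)\notin N(A,0)+L^{-}$.
\end{itemize}
\end{examp}

\begin{examp}
With the preceding data, let $F(x):=f(x)+[0,\infty)$ for $x\in A$ and $F(x):=\emptyset$ otherwise, and take $X$ as the constraint set. Then $F$ is not Lipschitz-like. The standard qualification condition fails too, since $(0,1)\in D_M^{\ast}F(0,0)(0)\cap(-L^{-})$. Theorem \ref{solid} (ii) applies with $u=(1,1)$.

The growth assumption cannot be deleted. For $A=X=\R$, $L=\{1\}$ and $f(x)=\sqrt[3]{x}$, the origin is a directional minimum, but $D^{\ast}f(0)(y^{\ast})=\emptyset$ for every $y^{\ast}\neq0$.
\end{examp}

\section{Sharpness of the assumptions}

Condition (\ref{one}) is preserved when $A$ is replaced by a set with more tangent directions in $L$ and fewer normals. We first show that, in finite dimensions and when some direction of $L$ is tangent to $A$, it is the weakest qualification condition with this property.

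\begin{thm}\label{weakest}
Let $X$ be a Euclidean space, let $C$ be convex and suppose that $T:=T_B(A,\ox)\cap L$ is nonempty. Denote by $\mathcal{A}$ the family of closed sets $A'\ni\ox$ with $T\subset T_B(A',\ox)$ and $N(A',\ox)\subset N(A,\ox)$. The following assertions are equivalent:

(i) condition (\ref{one}) holds for some $u\in T$;

(ii) for every $A'\in\mathcal{A}$, rule (\ref{rule}) with $A'$ in place of $A$ holds whenever $K$ is (SNC) at $0$, $F$ is Lipschitz-like around $(\ox,\oy)$, and $(\ox,\oy)$ is a directional minimum for $F$ on $A'$;

(iii) the same is true for linear objectives $f:X\to\R$.
\end{thm}

\pf Corollary \ref{cor} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (iii) holds and (i) fails. We take $\ox=0$ and identify $X^{\ast}$ with $X$. The set
\[
\Lambda:=\{a^{\ast}\in N(A,0)\cap(-L^{-})\mid\|a^{\ast}\|=1\text{ and }a^{\ast}(u)=0\text{ for some }u\in T\}
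\]
is compact, and every $u\in T$ is orthogonal to one of its elements. Consider the closed union of balls
\[
A':=\bigcup_{a^{\ast}\in\Lambda}\{x\mid a^{\ast}(x)+\|x\|^2\leq0\}.
\]
Every $u\in T$ is tangent at $0$ to one of these balls. A Fr\'echet normal to $A'$ at $x$ is also normal to a ball containing $x$, so it has the form $\lambda(a^{\ast}+2x)$ with $\lambda\geq0$ and $a^{\ast}\in\Lambda$. Passing to the limit, we get $N(A',0)\subset\cone\Lambda\subset N(A,0)$. Thus $A'\in\mathcal{A}$.

Since $A'\cap C=\{0\}$, the origin is a directional minimum on $A'$ for every linear function. Hence (iii) gives $X=\cone\Lambda+L^{-}$. Every element of the right-hand side vanishes on $C\cap-C$, so $C$ is pointed. Therefore some $v\in X$ is strictly positive on $L$. Write $v=\lambda a^{\ast}+c^{\ast}$ with $\lambda\geq0$, $a^{\ast}\in\Lambda$ and $c^{\ast}\in L^{-}$, and take $u\in T$ with $a^{\ast}(u)=0$. Then $v(u)\leq0$, a contradiction.\epf

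We have kept everywhere the assumption that $K$ is (SNC) at $0$. It is known that the exact extremal principle can fail for particular sets without this property (see \cite[Example 2.23]{Mor}). The following construction of a Pareto minimum for a set works for every cone which is not (SNC).

\begin{pr}\label{set}
Let $Z$ be an Asplund space and let $Q\subset Z$ be a closed convex cone which is not (SNC) at $0$. Then there is a closed set $M\subset Z$ such that
\[
M\cap-Q=\{0\},\qquad T_B(M,0)=Z,\qquad N(M,0)=\{0\}.
\]
\end{pr}

\pf There is a $w^{\ast}$-null sequence $(z_n^{\ast})\subset Q^{+}$ with $\|z_n^{\ast}\|=1$. Passing to a subsequence, we find $v_n\in S_Z$ with $z_n^{\ast}(v_n)\geq3/4$ and $|z_{n+1}^{\ast}(v_n)|\leq1/4$. Then, for $\lambda\in[0,1]$,
\[
\|\lambda z_n^{\ast}+(1-\lambda)z_{n+1}^{\ast}\|\geq\max\{1-2\lambda,\lambda-1/4\}\geq1/6.
\]
Let $q:[1,\infty)\to Q^{+}$ be the map which is affine on each interval $[n,n+1]$ and satisfies $q(n)=z_n^{\ast}$. It is $2$-Lipschitz. For $r>0$ put $P_r:=q(1+|\ln r|^{1/2})$. Then $1/6\leq\|P_r\|\leq1$, and $P_r$ is $w^{\ast}$-convergent to $0$ as $r\downarrow0$. Define
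\[
G(0):=0,\qquad G(z):=\|z\|^2-P_{\|z\|}(z)\ \text{ for }z\neq0,\qquad M:=\{z\mid G(z)\leq0\}.
\]
The function $G$ is continuous, and it is positive on $-Q\setminus\{0\}$. So $M$ is closed and $M\cap-Q=\{0\}$.

Let $\|z\|=r\in(0,2/3)$ and $\|h\|\leq r/2$. On $[r/2,3r/2]$, the map $s\mapsto P_s$ is Lipschitz with constant $2r^{-1}|\ln(3r/2)|^{-1/2}$. From
\[
G(z+h)-G(z)=\|z+h\|^2-\|z\|^2-P_r(h)-(P_{\|z+h\|}-P_r)(z+h)
\]
we obtain
\begin{equation}\label{G}
G(z+h)\leq G(z)-P_r(h)+\eta(r)\|h\|,\quad\text{where }\eta(r):=3r+3|\ln(3r/2)|^{-1/2}.
\end{equation}
Note that $\eta(r)\to0$ as $r\downarrow0$. From now on $r$ is so small that $\eta(r)\leq1/14$, and $e_r\in S_Z$ satisfies $P_r(e_r)\geq1/7$. Fix $v\in S_Z$.

We have $s_r:=14\max\{G(rv),0\}=o(r)$, because $G(rv)=r^2-rP_r(v)$. By (\ref{G}), $G(rv+s_re_r)\leq G(rv)-s_r/14\leq0$ for small $r$. Thus $v\in T_B(M,0)$. It follows that $T_B(M,0)=Z$ and $\hN(M,0)=\{0\}$.

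Now let $z\in M$ with $\|z\|=r>0$, and let $z^{\ast}\in\hN(M,z)$. Put $\beta_r:=14(|P_r(v)|+\eta(r))$. Both vectors $h=\pm v+\beta_re_r$ satisfy
\[
-P_r(h)+\eta(r)\|h\|\leq|P_r(v)|-\beta_r/7+\eta(r)+\beta_r/14=0.
\]
By (\ref{G}), $z+\tau h\in M$ for small $\tau>0$, whence $z^{\ast}(h)\leq0$. Therefore $|z^{\ast}(v)|\leq\beta_r\|z^{\ast}\|$. Since $\beta_r\to0$ as $r\downarrow0$ and $w^{\ast}$-convergent sequences are bounded, every element of $N(M,0)$ vanishes at $v$. As $v$ was arbitrary, $N(M,0)=\{0\}$.\epf

\begin{thm}\label{snc}
Let $X,Y,L,K$ and $\ox$ be given.

(i) Rule (\ref{rule}) holds at all directional minima $(\ox,\oy)$ on $A=X$ of all Lipschitz-like maps $F:X\rightrightarrows Y$ with closed graph if and only if $K$ is (SNC) at $0$.

(ii) If $C$ is convex and is not (SNC) at $0$, then there are a closed set $A$ with $T_B(A,\ox)=X$ and $N(A,\ox)=\{0\}$, and a functional $f\in X^{\ast}$, such that $\ox$ is a directional minimum for $f$ on $A$ at which (\ref{rule}) fails.
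\end{thm}

\pf (i) Sufficiency is contained in \cite[Theorem 3.20]{CDF}, or in Theorem \ref{old}. If $K$ is not (SNC) at $0$, take the set $M$ given by Proposition \ref{set} for $Q=K$, and let $F(x):=M$ for all $x$. This map is Lipschitz-like, its graph is closed, and $(\ox,0)$ is a directional minimum. However, $N(\Gr F,(\ox,0))=\{(0,0)\}$, so (\ref{rule}) fails.

(ii) Take the set $M$ corresponding to $Q=C$, and put $A:=\ox-M$. Then $A\cap(\ox+C)=\{\ox\}$, so $\ox$ is a directional minimum for every $f\in X^{\ast}$. Rule (\ref{rule}) reduces to $-f\in L^{-}$. This is false if $f$ is negative at some point of $L$.\epf

Part (ii) shows that the (SNC) assumption on $A$ or $C$ in Corollary \ref{cor} cannot be deleted either.

\section{Conclusions}

The three assumptions of \cite[Theorem 3.20]{CDF} have different roles. Normal compactness of the ordering cone is necessary. For a convex cone of directions, and under the usual compactness assumptions, the other two can be replaced by finite growth in one direction and a qualification condition on the corresponding face of $L^{-}$. The same argument gives an equation for the multipliers and, when the opposite direction is not in $C$, it uses only normals to $A$ and $\Gr F$ taken along $L$.

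Some limits of the results should be noted. If neither $A$ nor $C$ has a nonzero inward vector, Theorem \ref{main} reduces to the usual rule under a metric inequality. Our conditions can hold when asymptotic regularity and the Guignard condition fail, but we do not claim that they follow from these. Finally, Theorem \ref{weakest} is proved only in finite dimensions and for convex cones of directions.

\end{document}
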